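# A note on the approximation rate of support vector machines with chosen training patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many correctly labeled patterns a support vector machine (SVM) needs in order to approximate a given function, if the patterns may be chosen for this function. We show that SVMs with dot product kernels, and SVMs without bias with Gaussian kernels, attain Barron's rate for feedforward networks. For every nonpolynomial function with Barron constant $C$ there are $m$ patterns on which an SVM with a sufficiently wide kernel has error $O(C/\sqrt m)$, with an absolute constant. A dimension-free bound also holds for hard margin classification. Moreover, we show that the freedom to widen the kernel is essential. With a fixed kernel, accuracy $\epsilon$ in dimension $n$ can require $n^{\Omega(1/\epsilon)}$ correct patterns, however they are chosen.

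**Keywords:** approximation rate, Barron class, data selection, kernel, machine teaching, support vector machine

## 1. Introduction

A support vector machine (SVM) computes the same kind of function as a feedforward neural network (FNN) with one hidden layer, but none of its weights is free. The interior weights are training points, and the output weights solve an optimization problem. Hammer and Gersmann [7] proved that SVMs are nevertheless universal approximators: for every target there is a correctly labeled training set on which the SVM comes close to it. They asked for rates, pointing to Barron's theorem [1]. By this theorem, FNNs with $m$ neurons approximate a large class of functions with error $O(1/\sqrt m)$ in every input dimension $n$.

If the patterns are chosen without regard to the target, no such rate is possible. Barron showed that the span of $m$ fixed functions has worst case error at least of order $m^{-1/n}/n$ on his class. Related bounds for kernel methods and random features are given in [5, 8]. These arguments say nothing about patterns which depend on the target, as they do in [7].

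For such patterns, the positive results we know of require the target to be well represented in the feature space. Greedy selection and core sets give dimension-free bounds in terms of the norm of the weight vector or the margin [15, 16], and Barron's condition controls neither quantity. Machine teaching provides optimal training sets for linear learners [11]. For Gaussian kernel perceptrons with a target in the feature space, it gives $n^{O(\log^2(1/\epsilon))}$ patterns under additional assumptions [10]. Dataset distillation [12] uses synthetic patterns whose labels need not be correct.

We will show that correct patterns suffice for Barron's rate, provided that the width of the kernel may be chosen as well and the target is not a polynomial. The patterns are points at which a suitable network makes no error at all, and they force the SVM to reproduce this network. We also prove a lower bound for fixed kernels which, unlike the dimension arguments above, holds for every target-dependent choice of patterns.

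Sections 2 and 3 fix the notation and provide a variant of Barron's theorem. Section 4 transfers rates from networks to SVMs, for regression and for classification. Section 5 contains the lower bound.

## 2. Support vector machines

Let $k(x,y)=\Phi(x)\cdot\Phi(y)$ be a kernel on $\mathbb R^n$, and let $(x^1,y_1),\dots,(x^m,y_m)$ be patterns. The SVM computes the function $F(x)=w\cdot\Phi(x)+b$ which minimizes $|w|^2$ subject to

$$|F(x^i)-y_i|\le\epsilon\quad\text{(regression)},\qquad y_iF(x^i)\ge1\quad\text{(classification)}. \tag{1}$$

In the second case $y_i=\pm1$, and the classifier is the sign of $F$. We consider two families of kernels with a scale $\kappa>0$:

- dot product kernels $k_\kappa(x,y)=\sigma(\kappa\,x\cdot y)$, where $\sigma(t)=\sum_q a_qt^q$ is entire and all $a_q$ are positive;
- Gaussian kernels $k_\kappa(x,y)=\exp(-\kappa|x-y|^2/2)$. For these we use the SVM without bias, i.e., $b=0$.

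Both have the form $\rho(x)\rho(y)\sigma(\kappa\,x\cdot y)$. In the first case $\rho=1$. In the second case $\sigma=\exp$ and $\rho(x)=e^{-\kappa|x|^2/2}$. Small $\kappa$ means a wide kernel.

For a finite set $S$, let $W_\kappa(S)$ be the space of functions

$$\sum_{x^i\in S}\alpha_ik_\kappa(x^i,\cdot)+b, \tag{2}$$

where $\sum_i\alpha_i=0$ for dot product kernels and $b=0$ for Gaussian kernels. By the Kuhn-Tucker conditions, $F$ belongs to $W_\kappa(S)$ for the set $S$ of support vectors. In classification, $F(x^i)=y_i$ holds on $S$.

A pattern $(x,y)$ is *correct* for a target $g$ if $y=g(x)$.

**Observation 1.** Assume an SVM is trained for regression on correct patterns for $g=w^g\cdot\Phi+b^g$, where $b^g=0$ if no bias is used. Then $|w|^2\le w\cdot w^g$.

Indeed, the segment from $F$ to $g$ is feasible, so $|w|^2$ cannot decrease initially along it. The same argument applies if the constraints are replaced by a convex nonnegative loss which vanishes at the correct value. This includes soft margin regression and ridge regression with arbitrary weights on the patterns.

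Denote by $r^{[d]}$ the homogeneous part of degree $d$ of a polynomial $r$. We identify homogeneous polynomials with symmetric tensors and use the Euclidean product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ of tensors. If $r$ has degree at most $d$ and $s+t=d$, then

$$\langle(v\cdot x)^d,r^{[d]}\rangle=r^{[d]}(v),\qquad \langle(u\cdot x)^s(v\cdot x)^t,r^{[d]}\rangle=\frac1{d!}\,\partial_u^s\partial_v^t\,r. \tag{3}$$

## 3. Approximation rates

Let $B$ be the closed unit ball of any norm on $\mathbb R^n$, and write $|v|_B=\max_{x\in B}|v\cdot x|$. For a probability measure $P$ on $B$, denote the norm of $L^2(P)$ by $\|\cdot\|_P$. The letter $c$ stands for absolute constants which may change from line to line.

A function $g:B\to\mathbb R$ has *Barron constant* at most $C>0$ if some complex measure $\mu$ satisfies

$$g(x)=g(0)+\int(e^{i\omega\cdot x}-1)\,d\mu(\omega)\ \text{ on }B,\qquad\int|\omega|_B\,d|\mu|(\omega)\le C.$$

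Barron [1] showed that a sigmoidal FNN with $m$ neurons then achieves error $cC/\sqrt m$ in $L^2(P)$.

We use the following classical facts on best uniform approximation on $[-1,1]$ by polynomials of degree at most $d\ge1$ [3].

- The best approximation of a continuous function $\varphi$ is unique and depends continuously on $\varphi$.
- Its error is at most $c\|\varphi'\|_\infty/d$ and at most $c\|\varphi''\|_\infty/d^2$ (Jackson).
- Unless $\varphi$ is itself such a polynomial, the error takes nonzero values of alternating sign at $d+2$ points (Chebyshev).

A *ridge sum* with degrees $d_1,\dots,d_N\ge1$ is a function

$$h(x)=\sum_{j=1}^Np_j(v^j\cdot x),$$

where $p_j$ is a polynomial of degree at most $d_j$. A term of degree $d$ will cost $(d+1)^2$ patterns. Hence we need a version of Barron's theorem in which high degrees are rare. It follows from Maurey's sampling argument, as used in [1], arranged in levels as in the multilevel Monte Carlo method [6].

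**Lemma 1.** Assume $g$ has Barron constant at most $C$, $P$ is a probability measure on $B$, and $D\ge1$ is a power of two. Then there is a ridge sum $h$ with degrees $d_j\le D$ such that

$$\sum_j(d_j+1)^2\le cD^2,\qquad\|g-h\|_P\le cC/D.$$

*Proof.* We may assume $g(0)=0$ and $\int|\omega|_B\,d|\mu|=C=1$. Taking real parts gives $g(x)=\mathrm E\,\varphi(v\cdot x)$, where $v$, $R$, $\theta$ are random, $|v|_B=1$, $R>0$, and

$$\varphi(t)=\frac{\cos(Rt+\theta)-\cos\theta}{R}.$$

On $[-1,1]$ we have $|\varphi|\le\min\{1,2/R\}$, $|\varphi'|\le1$, and $|\varphi''|\le R$.

Let $\psi_l$ be the best approximation of $\varphi$ of degree at most $2^l$. Put $\varphi_0=\psi_0$ and $\varphi_l=\psi_l-\psi_{l-1}$. Then $\|\varphi_0\|_\infty\le2$, and for $l\ge1$

$$2^l\|\varphi_l\|_\infty\le c\min\{2^l/R,\;R/2^l\}.$$

The sum of these bounds is bounded independently of $R$. Thus $\beta_l=\mathrm E\|\varphi_l\|_\infty$ satisfies $\sum_l2^l\beta_l\le c$. Moreover, $g$ differs uniformly by at most $c/D$ from the sum of the functions $g_l(x)=\mathrm E\,\varphi_l(v\cdot x)$ over $2^l\le D$.

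Consider such a level with $\beta_l>0$, and reweight the distribution by $\|\varphi_l\|_\infty/\beta_l$. Then $g_l(x)$ is the mean of $\beta_l\varphi_l(v\cdot x)/\|\varphi_l\|_\infty$, which is bounded by $\beta_l$. Replace this mean by the average of $N_l=\lceil D^2\beta_l2^{-l}\rceil$ samples, with all samples on all levels independent. At every $x\in B$ the total variance is at most

$$\sum_l\beta_l^2/N_l\le D^{-2}\sum_l2^l\beta_l\le c/D^2.$$

Hence some outcome has the claimed error. Finally,

$$\sum_{2^l\le D}N_l(2^l+1)^2\le4D^2\sum_l2^l\beta_l+4\sum_{2^l\le D}4^l\le cD^2.\qquad\square$$

## 4. Approximation rates of support vector machines

As $\kappa\to0$, kernel interpolation turns into polynomial interpolation. The limit is the least interpolant of de Boor and Ron [2], as Schaback [14] showed for Gaussian kernels. Related limits occur for neural networks [13] and for SVMs [9]. We include the short proof of what we need.

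**Lemma 2.** Assume real values are prescribed on a nonempty finite set $S$. For small $\kappa$, exactly one function in $W_\kappa(S)$ takes these values. As $\kappa\to0$, it converges locally uniformly to a polynomial $f^*$. If a polynomial $r$ of degree $d$ vanishes on $S$, then $\langle f^{*[d]},r^{[d]}\rangle=0$.

*Proof.* Let $V_d$ be the space of signed measures on $S$ which annihilate all polynomials of degree less than $d$. These spaces decrease, and $V_{|S|}=0$. For every $d$ choose a basis of a complement of $V_{d+1}$ in $V_d$, taking a point mass for $d=0$. This gives a basis $\mu_1,\dots,\mu_{|S|}$ of all measures on $S$, with associated degrees $e_j$. Put

$$L_j(x)=\int(x\cdot y)^{e_j}\,d\mu_j(y).$$

For $\mu\in V_d$, the tensor $\int y^{\otimes d}d\mu$ vanishes only if $\mu\in V_{d+1}$. Hence the $L_j$ of a given degree are linearly independent. Moreover,

$$\int r\,d\mu_j=\langle L_j,r^{[e_j]}\rangle\qquad\text{if }\deg r\le e_j. \tag{4}$$

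The matrix $(\int L_i\,d\mu_j)$ is therefore block triangular with invertible Gram matrices on the diagonal. So interpolation on $S$ from the span of the $L_j$ is uniquely solvable.

The space $W_\kappa(S)$ is spanned by the functions

$$\frac{\rho(x)}{a_{e_j}\kappa^{e_j}}\int\sigma(\kappa\,x\cdot y)\,d\mu_j(y),$$

where the one with $e_j=0$ is replaced by the constant $1$ if a bias is used. These functions converge locally uniformly to $L_j$. Hence the interpolant exists for small $\kappa$ and converges to some $f^*$ in the span of the $L_j$. The last claim follows from (4). $\square$

We say that a training set *teaches* a polynomial $f$ if the following holds for every $\eta>0$. For all sufficiently small $\kappa$, the SVM satisfies $|F-f|\le\eta$ on $B$. In regression, this is required for all sufficiently small tolerances $\epsilon>0$, depending on $\kappa$.

Call a polynomial $r$ *admissible* if $r(x^i)=0$ for all $i$ in the case of regression, and if $y_ir(x^i)\ge0$ for all $i$ in the case of classification.

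**Lemma 3.** Assume $f$ is a polynomial with $f(x^i)=y_i$ for all patterns. In classification, assume that both labels occur. If every admissible polynomial $r$ of degree $d\ge1$ satisfies $\langle f^{[d]},r^{[d]}\rangle\ge0$, then the training set teaches $f$.

*Proof.* In regression, let $S$ consist of all training points. For fixed small $\kappa$, the solution lies in $W_\kappa(S)$ and tends to the interpolant as $\epsilon\to0$. So it suffices to consider the interpolant. In classification, the problem is feasible for small $\kappa$ by Lemma 2. Every sequence $\kappa\to0$ has a subsequence with a constant nonempty set $S$ of support vectors, and the solution is then the interpolant on $S$.

In both cases Lemma 2 yields a limit $f^*$. The polynomial $r=f^*-f$ is admissible and vanishes on $S$. If $r\ne0$, it has some degree $d\ge1$, and

$$0=\langle f^{*[d]},r^{[d]}\rangle=\langle f^{[d]},r^{[d]}\rangle+|r^{[d]}|^2>0.$$

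Hence every such limit equals $f$. $\square$

It remains to find enough points at which a ridge sum agrees exactly with the target. One additional term makes the error oscillate along a segment, and the oscillation persists on all nearby parallel segments.

**Theorem 1.** Assume $g:B\to\mathbb R$ is continuous and not a polynomial, and let $D\ge1$. Then there is a linear projection $\pi$ of $B$ onto a diameter $[-u,u]$ with the following property. For every ridge sum $h$ with degrees $d_j\le D$ and every $\eta>0$, some set of at most

$$(D+1)^2+\sum_j(d_j+1)^2$$

correct patterns in $B$ teaches a polynomial $f$ such that, for all $x\in B$,

$$|f(x)-g(x)|\le|h(x)-g(x)|+|h(\pi x)-g(\pi x)|+E_D+\eta.$$

Here $E_D$ is the error of best approximation of $g$ on $[-u,u]$ by polynomials of degree at most $D$. In particular, $\|f-g\|_\infty\le3\|h-g\|_\infty+\eta$.

*Proof.* Call a segment in the interior of $B$ *good* if $g$ is not a polynomial of degree at most $D$ on it. We claim that some diameter $[-u,u]$, $u\in\partial B$, is a limit of good segments.

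Otherwise, by compactness, there is $\delta>0$ such that no segment with endpoints within $\delta$ of those of a diameter is good. In a small cube around $0$, the function $g$ is then a polynomial of degree at most $D$ in each variable separately. So it equals a polynomial $G$ there. On each diameter, $g-G$ is a polynomial which vanishes near $0$. Hence $g=G$ on $B$, a contradiction.

Choose a linear form $\ell$ with $\ell(u)=1$ and $|\ell|\le1$ on $B$, and put $\pi x=\ell(x)u$. Let $\{z+tu':|t|\le1\}$ be a good segment with $(z,u')$ close to $(0,u)$. Let $q$ be the best approximation of $t\mapsto g(z+tu')$ of degree at most $D$. Define

$$\ell'(x)=\frac{\ell(x-z)}{\ell(u')},\qquad f(x)=h(x)+q(\ell'(x))-h(z+\ell'(x)u').$$

As $(z,u')\to(0,u)$, the function $f$ converges uniformly on $B$ to $h+q_0\circ\ell-h\circ\pi$, where $q_0$ is the best approximation on the diameter. This gives the error bound if the segment is close enough.

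The function $f$ is a ridge sum consisting of the terms of $h$ and one further term of degree at most $D$. On the good segment $f$ equals $q$. So $f-g$ takes nonzero values of alternating sign at $D+2$ points of the segment. By continuity, $f-g$ has at least $D+1$ zeros on every sufficiently close translate of it.

Consider a term of $f$ with direction $v$ and degree bound $d'$. For small $\tau>0$, translate the segment by $t\tau v$ for $t=0,\dots,d'$. On each translate choose $d'+1$ zeros of $f-g$. Doing this for all terms gives the stated number of correct patterns, and $f(x^i)=y_i$ holds for all of them.

Let $r$ be admissible of degree $d\ge1$. If $d>d'$, the term under consideration does not contribute to $f^{[d]}$. If $d\le d'$, it contributes a multiple of $(v\cdot x)^d$. In this case $r$ vanishes on each of the $d'+1$ translates, hence at the points $z+t\tau v$, and hence on the line $z+\mathbb Rv$. Thus $r^{[d]}(v)=0$. By (3) we obtain $\langle f^{[d]},r^{[d]}\rangle=0$, and Lemma 3 applies. $\square$

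Barron's rate for SVMs now follows.

**Theorem 2.** Assume $g:B\to\mathbb R$ has Barron constant at most $C$ and is not a polynomial. Let $P$ be a probability measure on $B$ and $m\ge1$. Then there are at most $m$ correct patterns in $B$ on which the SVM, for every sufficiently small $\kappa$ and every sufficiently small tolerance depending on $\kappa$, satisfies

$$\|F-g\|_P\le\frac{cC}{\sqrt m}.$$

The constant $c$ is absolute, and the same patterns work for all kernel families of Section 2.

*Proof.* Let $D$ be a power of two and take $\pi$ from Theorem 1. Apply Lemma 1 to the average of $P$ and its image under $\pi$. The function $t\mapsto g(tu)$ has derivative bounded by $C$, so $E_D\le cC/D$. By Theorem 1, at most $cD^2$ correct patterns teach a polynomial with error at most $cC/D$.

Choose $D$ maximal such that this bound on the number of patterns is at most $m$. If no such $D$ exists, $m$ is bounded by an absolute constant. Then the single pattern $(0,g(0))$ teaches the constant $g(0)$, whose error is at most $C$. $\square$

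For fixed $\kappa$ the interpolant depends continuously on the training points, as long as they remain distinct. Hence the patterns of Theorem 2 may be moved slightly. In particular, if $P$ has support $B$, they can almost surely be selected from an infinite sequence of independent examples.

Classification is harder, since a line may cross the class boundary only a few times. We replace the segment by a plane. For $g:B\to\{-1,1\}$, let $\Omega_+$ and $\Omega_-$ be the interiors of the two classes in $\mathbb R^n$. Call $g$ *nonpolynomial on the affine plane* $E$ if no nonzero polynomial on $E$ is nonnegative on $\Omega_+\cap E$ and nonpositive on $\Omega_-\cap E$.

A single corner formed by two straight pieces of the class boundary is enough for this. A polynomial which changes sign across one of these pieces contains the equation of its line to an odd power. It therefore also changes sign across the prolongation of that piece, inside one class.

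Let $M_d=(d+1)(d+2)/2$ be the dimension of the polynomials of degree at most $d$ on a plane. A labeled subset of the plane *blocks degree* $d$ if zero is the only such polynomial $r$ with $y_ir(x^i)\ge0$ at all its points. Equivalently, $0$ is an interior point of the convex hull of the signed evaluation functionals. By Steinitz's theorem [4], an interior point of a convex hull in $\mathbb R^M$ is interior to the hull of at most $2M$ of the points. So a blocking set contains a blocking subset of at most $2M_d$ points. For finite sets, blocking is preserved under small movements of the points.

**Lemma 4.** Assume a finite labeled set $A$ in a plane blocks degree $L$. After an arbitrarily small movement of its points, there are a subset $S\subset A$ and a polynomial $q$ of degree $e>L$ such that:

(a) $q(x^i)=y_i$ and $\nabla q(x^i)\ne0$ on $S$;

(b) $S$ blocks degree $e-1$;

(c) $\langle q^{[e]},r^{[e]}\rangle\ge0$ for every $r$ of degree at most $e$ with $y_ir(x^i)\ge0$ on $S$.

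*Proof.* Move $A$ into general position: for every $d$, the evaluations at any $M_d$ or fewer of its points are independent on the polynomials of degree at most $d$.

Consider a subset $S$ containing both labels, and let $e\ge1$ satisfy $M_{e-1}<|S|\le M_e$. Define

$$J_S=\min\{|q^{[e]}|^2:\ \deg q\le e,\ q(x^i)=y_i\text{ on }S\}.$$

The minimizer $q$ and its Lagrange multipliers $\lambda_i$ solve a nonsingular linear system. Hence $J_S$ is a rational function of the points, and differentiation gives

$$\nabla_{x^i}J_S=-2\lambda_i\nabla q(x^i).$$

If $x^i$ approaches a point of $S$ with the opposite label, $q$ becomes unbounded. Then $q^{[e]}$ becomes unbounded as well, since the part of lower degree is determined by its values on the remaining points. So $J_S$ is not constant in $x^i$. After a further small movement, the finitely many rational functions $\nabla_{x^i}J_S$ are all nonzero.

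Now let $e$ be the least degree of a polynomial $q$ with $y_iq(x^i)\ge1$ on $A$. Then $e>L$. Choose such a $q$ with minimal $|q^{[e]}|^2$; this minimum is attained and positive. The Kuhn-Tucker conditions give

$$\langle q^{[e]},r^{[e]}\rangle=\sum_{x^i\in S}\lambda_ir(x^i)\qquad(\deg r\le e), \tag{5}$$

where $S$ is nonempty, $y_i\lambda_i>0$, and $q(x^i)=y_i$ on $S$. By Carathéodory's theorem for cones we may assume $|S|\le M_e$.

The right side of (5) vanishes for $\deg r<e$. Therefore $S$ contains both labels, and $|S|>M_{e-1}$ by general position. Thus $q$ is the minimizer in the definition of $J_S$, which gives (a). Property (c) follows from (5). Finally, if $\deg r<e$ and $y_ir(x^i)\ge0$ on $S$, then (5) forces $r=0$ on $S$, and so $r=0$. This is (b). $\square$

**Theorem 3.** Assume $n\ge3$ and $g:B\to\{-1,1\}$ is measurable and nonpolynomial on some plane. Let $P$ be a probability measure on $B$, let $h$ be a ridge sum with degrees $d_j$, and let $\eta>0$. Then there are at most $18\sum_j(d_j+1)^3$ correct patterns in $B$ on which the hard margin SVM, for all sufficiently small $\kappa$, satisfies

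$$P(gF\le0)\le P(gh\le0)+\eta.$$

Consequently, if $G$ has Barron constant at most $C$, $\gamma>0$, and $m$ exceeds an absolute constant, then at most $m$ correct patterns achieve

$$P(gF\le0)\le P(gG\le\gamma)+\frac{cC^2}{\gamma^2m^{2/3}}.$$

*Proof.* Let $E$ be the plane and $L=2+\max_jd_j$. Choose a correctly labeled set $A\subset E\cap(\Omega_+\cup\Omega_-)$ of at most $2M_L$ points which blocks degree $L$. Let $u$ be a unit vector orthogonal to $E$, and let $\ell(x)=u\cdot x-\theta$ vanish on $E$. After translating $E$ and $A$ slightly along $u$, we may assume $P(\ell=0)=0$.

Take $S$, $q$, and $e$ from Lemma 4, and extend $q$ to $\mathbb R^n$ through the orthogonal projection onto $E$. Put

$$f=q+K\ell^2h.$$

For large $K$ we have $P(gf\le0)\le P(gh\le0)+\eta/2$. So it suffices to teach $f$.

For each $j$, choose $S_j\subset S$ with at most $2M_{d_j+2}$ points which blocks degree $d_j+2$. Consider the planes

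$$E+\tau(su+tv^j),\qquad s=0,1,2,\quad t=0,\dots,d_j.$$

As $\tau\to0$, the restriction of $f$ to each of them tends to $q$. By (a), for small $\tau$ each plane contains, close to every $x^i\in S_j$, a point at which $f$ equals $y_i$. These points have the label $y_i$ because $\Omega_\pm$ are open, and they block degree $d_j+2$ in their plane.

The training set consists of all these points and of $S$. Its size is at most

$$2M_L+\sum_j3(d_j+1)(d_j+3)(d_j+4)\le18\sum_j(d_j+1)^3.$$

Let $r$ be admissible of degree $d\ge1$. We check the condition of Lemma 3 for each summand of $f$.

The product $\langle q^{[d]},r^{[d]}\rangle$ depends only on the restriction of $r^{[d]}$ to the directions of $E$. It vanishes for $d>e$. It is nonnegative for $d=e$ by (c). It vanishes for $d<e$, because then $r=0$ on $E$ by (b).

The part of degree $d$ of $\ell^2p_j(v^j\cdot x)$ is zero for $d>d_j+2$. Otherwise it is a combination of the forms $(u\cdot x)^s(v^j\cdot x)^t$ with $s\le2$, $t\le d_j$, and $s+t=d$. In this case $r$ vanishes on all planes belonging to $j$. Hence its mixed finite difference of order $(s,t)$ with steps $\tau u$ and $\tau v^j$ vanishes on $E$. This difference equals $\tau^d\partial_u^s\partial_{v^j}^tr$. By (3), the summand contributes zero. Thus Lemma 3 applies.

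For the second claim, apply Lemma 1 to $G$. Then $\sum_j(d_j+1)^3\le cD^3$, and Chebyshev's inequality gives $P(|h-G|\ge\gamma)\le cC^2/(\gamma D)^2$. Choose $D$ of order $m^{1/3}$. $\square$

For example, let the positive class be an intersection of $N$ halfspaces $v^j\cdot x\le\theta_j$ with $|v^j|_B=1$, two of whose facets meet in a face of codimension two in the interior of $B$. Assume almost every negative point violates some inequality by at least $\gamma\in(0,1]$. Jackson's theorem gives polynomials $p_j$ of degree $O(1/\gamma)$ which, on $[-1,1]$, satisfy $|p_j|\le1/4$ below $\theta_j$ and $p_j\ge1$ above $\theta_j+\gamma$. The ridge sum $1/2-\sum_jp_j(v^j\cdot x)^{2l}$ with $l=\lceil\log_2(2N)\rceil$ classifies correctly almost surely. Hence $O(N\gamma^{-3}\log^3(2N))$ correct patterns give arbitrarily small error, whatever the dimension.

## 5. Support vector machines with a fixed kernel

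We now show that Theorem 2 fails if $\kappa$ is fixed in advance. In this section $B=\{x:\sum_i|x_i|\le1\}$. The idea is that Observation 1 bounds the weight vector by its correlation with the target. For suitable targets this correlation is small for every short expansion, wherever its centers lie.

Let $\xi$ be uniform on $\{-1,1\}^n$, so that $|\xi|_B=1$. For an integer $s\ge1$, let $X_1,\dots,X_s$ be independent and uniform on the $2n$ vectors $\pm e_i/s$, where the $e_i$ are the unit vectors. Let $J$ be an independent uniform subset of $\{1,\dots,s\}$. Put

$$X=\sum_{j\in J}X_j\in B,\qquad Y=(-1)^{|J|}.$$

The next lemma rests on the classical bound for the rank of a catalecticant matrix.

**Lemma 5.** Assume $T(x)=\sum_{i=1}^m\gamma_i(x^i\cdot x)^q$ with $q\ge1$. Then

$$|\mathrm E\,T(\xi)|\le c_q\sqrt m\,|T|,\qquad|\mathrm E\,YT(X)|\le(2n)^{-s}\sqrt m\,|T|,$$

where $c_q\ge1$ depends only on $q$. Both expectations vanish for odd $q$.

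*Proof.* The claim for odd $q$ follows by symmetry. For even $q$, regard the tensor $T$ as a square matrix whose rows and columns are indexed by $q/2$ indices each. This matrix has rank at most $m$, so its trace norm is at most $\sqrt m\,|T|$.

Let $\Pi$ be a partition of $\{1,\dots,q\}$ into blocks of even size. Denote by $T_\Pi$ the sum of those entries of the tensor whose indices are constant on each block. Since $T$ is symmetric, we may split each block equally between row and column positions. Then $T_\Pi$ is a sum of distinct diagonal entries of the matrix, and therefore

$$|T_\Pi|\le\sqrt m\,|T|. \tag{6}$$

The coordinates of $\xi$ are independent and their odd cumulants vanish. By the moment-cumulant formula, $\mathrm E\,T(\xi)$ is a linear combination of the $T_\Pi$ with coefficients independent of $n$. This proves the first bound.

For the second bound, regard $T$ as a multilinear form and expand over all maps $\phi:\{1,\dots,q\}\to\{1,\dots,s\}$:

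$$\mathrm E\,YT(X)=\sum_\phi\mathrm E\big[Y\,\mathbf 1\{\operatorname{im}\phi\subset J\}\big]\;\mathrm E\,T(X_{\phi(1)},\dots,X_{\phi(q)}).$$

The first factor is zero unless $\phi$ is onto, and then it has modulus $2^{-s}$. For such $\phi$ the second factor is zero unless all fibers have even size. In that case it equals $s^{-q}n^{-s}T_\Pi$, where $\Pi$ is the partition into fibers. There are $s^q$ maps, so (6) gives the claim. $\square$

**Theorem 4.** Fix a kernel of Section 2, including its scale $\kappa$. There is a constant $A>0$, and for every integer $s\ge1$ a constant $A_s>0$, such that the following holds in every dimension $n$. Some $g:\mathbb R^n\to\mathbb R$ is nonpolynomial on $B$, has Barron constant at most $1$ there, and admits a probability measure $P$ on $B$ with

$$\|F-g\|_P\ge A/s$$

for every SVM trained on $m\le A_sn^s$ correct patterns. The patterns may lie anywhere in $\mathbb R^n$, and the tolerance is arbitrary.

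*Proof.* Absorb $\kappa^q$ into $a_q$ and put $c_0=1$. A function $\rho\sum_qT_q$ with homogeneous polynomials $T_q$ has the weight vector $(T_q/\sqrt{a_q})_q$.

Let $p(t)=\sum_qp_qt^q$ be a Taylor polynomial of $\cos(\pi st)$ of high degree, continued by very small nonzero coefficients in all further even degrees. We choose these coefficients so that they are bounded by $1/q!$ and

$$K^2=\sum_qp_q^2c_q^2/a_q<\infty,\qquad\sum_qp_q^2n^q/a_q<\infty\ \text{ for all }n.$$

The difference $p(t)-\cos(\pi st)$ can be made arbitrarily small in $C^3[-2,2]$. Multiplying it by a smooth cutoff and taking the Fourier transform, we may therefore assume that on $[-1,1]$

$$|p(t)-\cos(\pi st)|\le\tfrac14,\qquad p(t)=\int e^{i\tau t}d\nu(\tau),\quad\int(1+|\tau|)\,d|\nu|\le6s.$$

None of these choices depends on $n$. Define

$$G(x)=\mathrm E\,p(\xi\cdot x),\qquad g=\rho\,G.$$

The function $g$ has a finite weight vector $w^g$. It is not a polynomial, since its restriction $\rho(te_1)p(t)$ to the first axis is not.

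To bound its Barron constant, consider the norm $\inf\int(1+|\omega|_B)\,d|\mu|$, where the infimum is over all representations $\int e^{i\omega\cdot x}d\mu$ of a function on $B$. This norm is submultiplicative and dominates the Barron constant. It is at most $6s$ for $G$. It is at most $c$ for $|x|^2=\mathrm E(\xi\cdot x)^2$, and hence at most $e^{c\kappa}$ for $\rho$. So $g$ has Barron constant at most $7se^{c\kappa}$.

By (2), the SVM has the form $F=b+\rho\sum_qT_q$, where each $T_q$ is a combination of $m$ powers of linear forms. Observation 1 and Lemma 5 give

$$|w|^2\le w\cdot w^g=\sum_q\frac{p_q}{a_q}\,\mathrm E\,T_q(\xi)\le K\sqrt m\,|w|.$$

Thus $|w|\le K\sqrt m$. Recall that $b=0$ unless $\rho=1$, and that $\mathrm EY=0$. The second bound of Lemma 5 and the Cauchy-Schwarz inequality now yield

$$\Big|\mathrm E\,Y\frac{F(X)}{\rho(X)}\Big|\le(2n)^{-s}\sqrt m\sum_{q\ge1}|T_q|\le(2n)^{-s}\,mK\Big(\sum_qa_q\Big)^{1/2}.$$

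This is at most $1/4$ if $m\le A_sn^s$ for a suitable $A_s$.

On the other hand, $s\,\xi\cdot X$ is always an integer with the parity of $|J|$. Hence $|G(X)-Y|\le1/4$ and $\mathrm E\,YG(X)\ge3/4$. If $P$ is the distribution of $X$, it follows that $\|F-g\|_P\ge\frac12\min_B\rho\ge\frac12e^{-\kappa/2}$. Dividing $g$ by $7se^{c\kappa}$ completes the proof. $\square$

The proof uses only the expansion (2) and Observation 1. So it also covers soft margin regression and ridge regression. We add three remarks for dot product kernels.

*The exponent has the right order.* By the proof of Lemma 1, a function with Barron constant at most $1$ is uniformly within $\epsilon$ of a mixture of ridge polynomials of degree $D\le c/\epsilon$. The directions have Euclidean length at most $\sqrt n$, so this mixture has squared weight norm $O(n^D)$, with a constant depending on the kernel and on $\epsilon$. Start with one pattern, train with tolerance $\epsilon$, and add a point with error above $4\epsilon$ as long as one exists. Each step changes $F$ by at least $3\epsilon$ at the new point and by at most $2\epsilon$ at the first one. So the new weight vector $w'$ satisfies $|w'-w|\ge\epsilon/\operatorname{diam}\Phi(B)$. Minimality of $w$ gives $|w'|^2\ge|w|^2+|w'-w|^2$, and the process stops after $O(n^D)$ steps. Hence, for fixed small $\epsilon$ and $n\to\infty$, the worst case number of correct patterns is $n^{\Theta(1/\epsilon)}$.

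*The obstruction comes from the labels.* Apply Theorem 2 to the average of $P$ and the point mass at $0$, and shift the bias so that $F(0)=g(0)$. The error remains $O(C/\sqrt m)$. The function $F$ is also an expansion for the fixed kernel $k_1$ with centers $\kappa x^i$. So this kernel reproduces $F$ from the patterns $(\kappa x^i,F(\kappa x^i))$ as the tolerance tends to zero. For $\kappa\to0$, these labels differ arbitrarily little from the correct ones. Thus arbitrarily small, suitably chosen label errors restore Barron's rate for a fixed kernel.

*Polynomials must be excluded in Theorem 2.* Take $g(x)=|x|^2$, whose Barron constant is at most $c$, and any $\kappa\le1$. Observation 1 and (6) give $|w|\le\sqrt m/(\kappa\sqrt{a_2})$. Therefore $\sum_{q\ge2}|T_q|\le(m\,\sigma(1)/a_2)^{1/2}$. For $s=1$, Lemma 5 shows $|\mathrm E\,YF(X)|=O(m/n)$ uniformly in $\kappa$, whereas $\mathrm E\,Yg(X)=-1/2$. So error below $1/4$ requires $\Omega(n)$ correct patterns, however wide the kernel is.

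## 6. Conclusions

Theorems 1 and 3 are quantitative counterparts of the transfer from networks to SVMs in [7]. They show that the choice of correct patterns can take over the role of the free weights of an FNN. In particular, SVMs attain Barron's rate for every nonpolynomial target in his class. Theorem 4 shows that the choice of patterns alone is not enough: for a fixed kernel, no bound polynomial in the dimension and the inverse accuracy exists.

Several questions remain open. Our upper bounds are existence statements. The patterns are chosen with knowledge of the target, they lie close to a segment or a plane, and their exact positions matter. We give no bound on the required precision or kernel width, nor on the size of a random sample which contains suitable patterns. It would be interesting to know which rates survive under a condition of numerical stability.

For classification, we do not know whether the exponent $2/3$ in Theorem 3 can be raised to $1$, which is what Barron's theorem gives for FNNs. Finally, Gaussian kernels with an unpenalized bias are not covered, because Lemma 2 does not apply to them.
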